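\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\dist}{\mathcal D}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Supp}{\mathsf{Supp}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\upd}{\mathsf{upd}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\sink}{\mathsf{sink}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\blank}{{\sqcup}}

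\title{Synchronizing Objectives under Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strategy is strongly (weakly) synchronizing if the largest probability of a state at step $n$ has limit (limit superior) $1$. We study these objectives in concurrent stochastic games where the controller has partial observation and the adversary has perfect observation. For both objectives, deciding the existence of a finite-memory synchronizing strategy is EXPSPACE-complete, and doubly exponential memory is sufficient and may be necessary. The lower bounds hold for partially observable Markov decision processes (POMDPs).

For strong synchronization in POMDPs, finite-memory strategies are exactly as powerful as arbitrary strategies whose errors are summable. With no condition on memory or on errors, strong synchronization is undecidable, even for randomized blind strategies. This corrects a published decidability claim.
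\end{abstract}

\section{Introduction}

A \emph{Markov decision process} (MDP) describes a controller acting on a system with random transitions. In a \emph{partially observable} MDP (POMDP), the controller receives only a signal about the state. In a \emph{partial-observation stochastic game}, an adversary also influences the transitions.

Classical objectives constrain each execution separately. \emph{Synchronizing objectives}, introduced by Doyen, Massart and Shirmohammadi~\cite{DMS11a}, constrain the sequence $X_0,X_1,\dots$ of state distributions. Let $\norm{X_n}$ be the largest probability of a state at step $n$. The strong objective asks for $\lim\norm{X_n}=1$, and the weak objective for $\limsup\norm{X_n}=1$. The main theorem of~\cite{DMS11a} states that both are decidable in MDPs when the controller sees everything and when it is blind. The strategies built there have finite memory. That paper asks for the exact complexity, for memory bounds, and for extensions to POMDPs and to stochastic games.

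The perfect-information case has since been settled. In MDPs the strong objective is PTIME-complete, while the weak one is PSPACE-complete and may require infinite memory~\cite{DMS19}. Doyen~\cite{Doy22} obtained the same complexities for synchronization in a given set of states in perfect-information stochastic games. For blind strategies, an erratum~\cite{DMS12} shows that the weak objective is in fact undecidable, and the strong objective is reported to be PSPACE-complete~\cite{DMS11b,DMS19}.

We know of no decision procedure for these objectives between the two extremes of observation. Larsen, Laursen and Srba~\cite{LLS14} study synchronization under partial observation, but in finite time and without probabilities. The work closest to ours in technique concerns almost-sure parity objectives for finite-memory strategies in partial-observation stochastic games. That problem is decidable~\cite{NV13}, and indeed EXPTIME-complete with exponential memory~\cite{CDNV14}. Synchronization has an additional difficulty: executions with different observations must agree on where to be and when, and this common timetable is not part of the input.

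We prove three results.
\begin{itemize}
\item In concurrent stochastic games with a partially informed controller and a perfectly informed adversary, the existence of a \emph{finite-memory} strongly, or weakly, synchronizing strategy is EXPSPACE-complete. The memory needed is doubly exponential. Both lower bounds hold for POMDPs (Theorem~\ref{thm:main}). For finite-memory strategies, this gives both extensions asked for in~\cite{DMS11a} at once, with their complexity and memory bounds.
\item For the strong objective in POMDPs, the restriction on memory can be replaced by a condition on the outcome. If any strategy achieves $\sum_n(1-\norm{X_n})<\infty$, then a pure finite-memory strategy synchronizes exponentially fast (Theorem~\ref{thm:sum}).
\item Some restriction is necessary. The strong objective is undecidable for randomized blind strategies, exactly as defined in~\cite{DMS11a}, and for pure strategies in POMDPs with two signals (Theorem~\ref{thm:undec}). So the blind case of~\cite[Theorem~5]{DMS11a} that the erratum left standing also fails. This does not affect the PSPACE bound for \emph{pure} blind strategies.
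\end{itemize}

\section{Definitions}

We write $\dist(S)$ for the set of probability distributions on a finite set $S$, and $\Supp(d)$ for the support of $d\in\dist(S)$.

\paragraph{Games.}
A \emph{game} is a tuple $G=\tuple{L,\mu_0,\Sigma,\Gamma,\delta,\obs}$. It has a finite set $L$ of states, an initial distribution $\mu_0$, finite action sets $\Sigma$ and $\Gamma$, a transition function $\delta:L\times\Sigma\times\Gamma\to\dist(L)$, and a map $\obs:\Sigma\times L\to Z$ to a finite set of \emph{signals}. Games are given by explicit tables with rational entries.

The state $\ell_0$ is drawn from $\mu_0$. In round $n\ge0$, player~1 chooses $\sigma_n\in\Sigma$ and player~2 simultaneously chooses $\gamma_n\in\Gamma$. The state $\ell_{n+1}$ is drawn from $\delta(\ell_n,\sigma_n,\gamma_n)$, and player~1 receives the signal $z_n=\obs(\sigma_n,\ell_{n+1})$. The signal may or may not reveal $\sigma_n$.

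A \emph{POMDP} is a game with $\abs\Gamma=1$, and we then omit $\Gamma$. A \emph{blind MDP} is a POMDP with $\abs Z=1$. Perfect information is the case where $\obs$ is the identity; a dummy first round reveals the initial state without affecting our objectives.

\paragraph{Strategies and outcome.}
A \emph{strategy} of player~1 is a function $\alpha:Z^*\to\dist(\Sigma)$. It is \emph{pure} if all its values are Dirac distributions. It has \emph{finite memory} if it is given by a finite set $K$, an initial value $k_0$, and functions $\nxt:K\to\dist(\Sigma)$ and $\upd:K\times Z\to K$. In round $n$ it then plays $\nxt(k_n)$ and sets $k_{n+1}=\upd(k_n,z_n)$. Its memory size is $\abs K$.

A strategy of player~2 is any function $\beta:(L\Sigma\Gamma)^*L\to\dist(\Gamma)$. The \emph{outcome} of $\alpha$ and $\beta$ is the sequence of distributions $X_n(\ell)=\Pr^{\alpha,\beta}(\ell_n=\ell)$.

\paragraph{Synchronizing objectives.}
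Let $\norm X=\max_\ell X(\ell)$. The strategy $\alpha$ is \emph{strongly synchronizing} if $\lim_n\norm{X_n}=1$ for every $\beta$. It is \emph{weakly synchronizing} if $\limsup_n\norm{X_n}=1$ for every $\beta$.

A \emph{target} is an infinite word $t=t_0t_1\cdots$ over $L\cup\{*\}$. It is \emph{strong} if all its letters are in $L$, and \emph{weak} if infinitely many are. A state $\ell$ \emph{misses} a letter $x$ if $x\notin\{\ell,*\}$. A play \emph{follows} $t$ if $\ell_n$ misses $t_n$ for only finitely many $n$.

\paragraph{End components.}
A finite-memory strategy $\alpha$ induces a finite MDP $G_\alpha$ for player~2, whose states $(\ell,k)$ we call \emph{vertices}. The successors of a pair $((\ell,k),\gamma)$ are the vertices $(\ell',\upd(k,\obs(\sigma,\ell')))$ with $\sigma\in\Supp(\nxt(k))$ and $\delta(\ell,\sigma,\gamma)(\ell')>0$. We keep only the vertices accessible from $\Supp(\mu_0)\times\{k_0\}$. Player~2 can compute the current vertex from the history.

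An \emph{end component} is a nonempty set $E$ of pairs $(v,\gamma)$ such that all successors of these pairs are vertices of $E$, and the resulting graph is strongly connected. A vertex is \emph{recurrent} if it lies in some end component. For a POMDP, $G_\alpha$ is a Markov chain and this is the usual notion.

\begin{proposition}[\cite{CY95,dA97}]\label{prop:ec}
For every $\beta$, with probability $1$ the pairs $(v,\gamma)$ that occur infinitely often form an end component of $G_\alpha$.
\end{proposition}

\paragraph{Automata constructions.}
We use three standard results.

\begin{proposition}\label{prop:aut}
Let $\mathcal A$ be a nondeterministic B\"uchi automaton with $N$ states.
\begin{enumerate}
\item[(a)] The complement of its language has a deterministic parity automaton with $2^{O(N\log N)}$ states, computable in time polynomial in this bound and in the size of the alphabet~\cite{Pit07}.
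\item[(b)] The complement also has a nondeterministic B\"uchi automaton whose states are written with $O(N\log N)$ bits. Being initial, being accepting, and being a transition on a given letter can be tested in time polynomial in $N$, given the transitions of $\mathcal A$ on that letter~\cite{KV01}.
\item[(c)] In a parity game on a countable graph with finitely many priorities, a player who wins from a vertex wins with a positional strategy~\cite{Zie98}.
\end{enumerate}
\end{proposition}

The next definition adds to each choice of player~1 a local witness that no end component misses the target. Certifying end components locally, and checking the certificate by an automaton, is an idea of~\cite{CDNV14}.

\begin{definition}[Moves and faulty words]
A \emph{move} is a pair $\xi=(A,c)$ with $\emptyset\ne A\subseteq\Sigma$ and $c:L\times\Gamma\to(A\times L)\cup\{\top\}$, where $c(\ell,\gamma)=(\sigma,\ell')$ is allowed only if $\delta(\ell,\sigma,\gamma)(\ell')>0$. It is \emph{pure} if $\abs A=1$. Consider a letter $(x,\xi,z)$ with $x\in L\cup\{*\}$ and $z\in Z$. For this letter, a pair $(\ell,\ell')$ is
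\begin{itemize}
\item a \emph{step} if there are $\sigma\in A$ and $\gamma\in\Gamma$ with $\delta(\ell,\sigma,\gamma)(\ell')>0$ and $\obs(\sigma,\ell')=z$;
\item an \emph{edge} if such $\sigma,\gamma$ exist with $c(\ell,\gamma)\in\{\top,(\sigma,\ell')\}$;
\item a \emph{marked edge} if such $\sigma,\gamma$ exist with $c(\ell,\gamma)=(\sigma,\ell')$, or if it is an edge and $\ell$ misses $x$.
\end{itemize}
An infinite word of such letters is \emph{faulty} if there are states $\ell_0\in\Supp(\mu_0),\ell_1,\dots$ such that each $(\ell_n,\ell_{n+1})$ is a step for the $n$th letter, all but finitely many of these steps are edges, and infinitely many are marked edges.
\end{definition}

A B\"uchi automaton with $3\abs L$ states recognizes the faulty words. It guesses the states $\ell_n$ and a point after which only edges occur, and it visits an accepting state after each later marked edge. By Proposition~\ref{prop:aut}(a), the non-faulty words have a deterministic parity automaton $D$ with a set $S$ of $2^{O(\abs L\log\abs L)}$ states. Let $s_0$ be its initial state and $\delta^D$ its transition function. There are at most exponentially many moves, so $D$ is computable in exponential time.

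\begin{definition}[Plans and schedules]
A \emph{plan} for a target $t$ is a function $\rho$ from $Z^*$ to moves such that, for every $z_0z_1\cdots\in Z^\omega$, the word $(t_n,\rho(z_0\cdots z_{n-1}),z_n)_{n\ge0}$ is not faulty.

A \emph{schedule} is an infinite word $(t_n,f_n)_{n\ge0}$, where $t$ is a target and each $f_n$ maps $S$ to moves. Its \emph{trace} on $z_0z_1\cdots$ is the word $(t_n,f_n(s_n),z_n)_{n\ge0}$, where $s_{n+1}=\delta^D(s_n,(t_n,f_n(s_n),z_n))$. The schedule is \emph{valid} if none of its traces is faulty.
\end{definition}

\section{Synchronizing Objectives for Finite-Memory Strategies}

We characterize the existence of finite-memory synchronizing strategies by valid schedules, and then prove matching lower bounds. The following example shows why all plays must share one target.

\begin{example}
Consider a blind MDP with actions $a,b$ and initial state $1$. From state $1$, both actions lead to $1$ or $2$ with probability $\frac12$ each. In state $2$, action $a$ loops and $b$ leads to $3$. Both actions swap states $3$ and $4$. If $b$ is always played, almost every play ends up alternating between $3$ and $4$, but in two different phases, and $\norm{X_n}\to\frac23$. If $b$ is played exactly in the even rounds, almost every play follows the target $(4\,3)^\omega$, and $\norm{X_n}\to1$.
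\end{example}

\begin{lemma}\label{lem:target}
A finite-memory strategy $\alpha$ is strongly (resp.\ weakly) synchronizing if and only if there is a strong (resp.\ weak) target $t$ with the following property:
\begin{quote}
$(\star)$ for all $n$, if a recurrent vertex $(\ell,k)$ of $G_\alpha$ is accessible in exactly $n$ rounds, then $\ell$ does not miss $t_n$.
\end{quote}
The target can be chosen periodic. Under $(\star)$, almost every play follows $t$, for every $\beta$.
\end{lemma}

\begin{proof}
\emph{Sufficient condition.} Fix $\beta$. By Proposition~\ref{prop:ec}, almost every play eventually visits only recurrent vertices, and so follows $t$. Hence the probability that $\ell_n$ misses $t_n$ tends to $0$. That is, $X_n(t_n)\to1$ along the indices with $t_n\in L$.

\emph{Necessary condition.} Let $d=(\abs L\abs K)!$. For $i\in\Z_d$, let $R_i$ be the set of recurrent vertices accessible in a number of rounds congruent to $i$. It is nonempty by Proposition~\ref{prop:ec}.

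For $v\in R_i$, choose a path to $v$ of length congruent to $i$, and an end component $E$ containing $v$. Let $\beta_{i,v}$ first play the actions of this path. Afterwards, at each vertex of $E$, it plays uniformly among the actions paired with that vertex in $E$. The induced chain on the vertices of $E$ is irreducible, and its period divides $d$. So under $\beta_{i,v}$ the probability of being at $v$ in round $n$ is bounded away from $0$ for large $n\equiv i\pmod d$.

Let $\beta$ be the uniform mixture of the finitely many strategies $\beta_{i,v}$. By Kuhn's theorem it is equivalent to a strategy, since player~2 has perfect recall. Under $\beta$ there is $\epsilon>0$ with $X_n(\ell)\ge\epsilon$ for all large $n$ and all $(\ell,k)\in R_{n\bmod d}$. If two different states occur in $R_i$, then $\norm{X_n}\le1-\epsilon$ for all large $n\equiv i$. So only one state occurs in $R_i$, for every $i$ in the strong case and for some $i$ in the weak case. Let $t_n$ be the state occurring in $R_{n\bmod d}$ if it is unique, and $*$ otherwise.
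\end{proof}

\begin{theorem}\label{thm:char}
For every game, the following are equivalent.
\begin{enumerate}
\item[(i)] Some finite-memory strategy is strongly (resp.\ weakly) synchronizing.
\item[(ii)] Some strong (resp.\ weak) target has a plan.
\item[(iii)] Some valid schedule has a strong (resp.\ weak) target.
\end{enumerate}
These conditions can be decided in exponential space. When they hold, memory $2^{2^{O(\abs L\log\abs L)}}$ suffices in~(i). The same is true for pure strategies, with all moves required to be pure.
\end{theorem}

\begin{proof}
\emph{(i) implies (ii).} Take $\alpha$ and a periodic target $t$ as in Lemma~\ref{lem:target}. Add to the memory a counter modulo the period of $t$. Property $(\star)$ is preserved, because end components project onto end components. The memory in round $n$ now determines $t_n$. Call a vertex \emph{bad} if its state misses the letter determined by its memory. By $(\star)$, no end component contains a bad vertex.

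We partition the vertices into layers $C_1,C_2,\dots$. Suppose that $C_1,\dots,C_j$ are defined, and that the set $U$ of remaining vertices is nonempty. Say that a pair $(v,\gamma)$ with $v\in U$ \emph{escapes} if it has a successor outside $U$. The non-escaping pairs define a graph on $U$. Let $C_{j+1}$ be a bottom strongly connected component of this graph. Either all pairs at vertices of $C_{j+1}$ escape, or the non-escaping ones form an end component with vertex set $C_{j+1}$. The layers therefore have two properties:
\begin{itemize}
\item each pair $(v,\gamma)$ has a successor in an earlier layer than $v$, or has all its successors in the layer of $v$;
\item if $v$ is bad, the first alternative holds for every $\gamma$.
\end{itemize}

For each memory value $k$, define the move $\xi_k=(\Supp(\nxt(k)),c_k)$ as follows. If $(\ell,k)$ is a vertex and $((\ell,k),\gamma)$ has a successor in an earlier layer, let $c_k(\ell,\gamma)$ be a pair $(\sigma,\ell')$ producing such a successor. Otherwise let $c_k(\ell,\gamma)=\top$. Put $\rho(z_0\cdots z_{n-1})=\xi_{k_n}$.

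Along any sequence of signals, a sequence of steps from $\Supp(\mu_0)$ gives a path $(\ell_n,k_n)_n$ in $G_\alpha$. By the two properties, edges never increase the index of the layer, and marked edges decrease it. So no faulty word arises, and $\rho$ is a plan.

\emph{(ii) implies (iii).} Consider the following parity game on $S\times\mathbb N$, with the priorities of $D$. At $(s,n)$, the first player picks a move $\xi$, the second picks a signal $z$, and the game proceeds to $(\delta^D(s,(t_n,\xi,z)),n+1)$. A plan for $t$ wins for the first player from $(s_0,0)$. By Proposition~\ref{prop:aut}(c), so does a positional strategy. Let $f_n(s)$ be its move at $(s,n)$. Then $(t_n,f_n)_n$ is valid.

\emph{(iii) implies (i).} A B\"uchi automaton with $3\abs L\abs S$ states recognizes the invalid schedules. It guesses the signals, computes the states $s_n$, and runs the automaton for faulty words on the trace. Two more states recognize the schedules whose target is not strong (resp.\ not weak). Call the union $\mathcal N$, and let $N=3\abs L\abs S+2$ be its number of states. Condition~(iii) says that $\mathcal N$ rejects some word. By Proposition~\ref{prop:aut}(b), it then rejects a schedule $(t_n,f_n)_n=uw^\omega$ with $\abs{uw}\le2^{O(N\log N)}$.

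Define $\alpha$ with memory values $(s,j)$, where $s\in S$ and $j$ is the current position in the lasso $uw$. It plays uniformly on the action set of the move $f_j(s)$. On signal $z$, it replaces $s$ by $\delta^D(s,(t_j,f_j(s),z))$ and advances $j$. Its memory has the announced size.

We verify $(\star)$. Suppose that a vertex $v^*=(\ell^*,s^*,j^*)$ lies in an end component $E$ and that $\ell^*$ misses $t_{j^*}$. For a vertex $v=(\ell,s,j)$, write $c(v,\gamma)$ for the value at $(\ell,\gamma)$ of the second component of $f_j(s)$. Call a pair $(v,\gamma)\in E$ \emph{special} if $v=v^*$ or $c(v,\gamma)\ne\top$.

From any vertex of $E$, follow a path in $E$ towards $v^*$, and stop at the first special pair; at the latest, this is a pair at $v^*$. The transitions taken so far have $c=\top$, so they are edges. At the special pair, take the transition named by $c$, or any transition if $c=\top$. This is a marked edge, and it leads to a vertex of $E$. Repeat this forever, and prefix the result with a path from an initial vertex. The signals along the whole path give a faulty trace, which contradicts validity. So $(\star)$ holds, and Lemma~\ref{lem:target} gives~(i).

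\emph{Complexity.} The number $N$ is exponential. A letter $(t_n,f_n)$ can be written in exponential space, and the transitions of $\mathcal N$ on it can be computed in exponential time. By Proposition~\ref{prop:aut}(b), we can guess an accepting lasso of the complement of $\mathcal N$, one letter at a time, in exponential space. Savitch's theorem removes the nondeterminism.

Finally, the constructions above turn pure strategies into pure moves, and conversely.
\end{proof}

\paragraph{Encoding computations.}
Both lower bounds start from the same problem. We are given $m\ge2$ in unary and a deterministic one-tape Turing machine $T$. Started in cell $0$ of a blank tape, $T$ never leaves the cells $0,\dots,2^m-1$. Deciding whether $T$ accepts is EXPSPACE-hard, since an input can be built into the machine.

Write the configurations as maps $x_j:\Z\to\Delta$, where the symbol under the head includes the control state. A halting configuration is repeated forever. We have $x_0(0)=\init$ and $x_0(i)=\blank$ for $i\ne0$, and there is a rule $F:\Delta^3\to\Delta$ with
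\begin{equation}\label{eq:ring}
x_{j+1}(i)=F\bigl(x_j(i-1),x_j(i),x_j(i+1)\bigr).
\end{equation}
We may assume that $T$ accepts if and only if a symbol $\acc\notin\{\init,\blank\}$ appears, and that it can appear only in cell $0$. If $T$ accepts, let $\theta$ be the least $j$ with $x_j(0)=\acc$.

Let $\Pi$ be the set of the first $m$ primes, whose sum is polynomial in $m$, and let $P\ge2^m+2$ be their product. The cells $-2,-1,P-2,P-1,P$ are always blank, and $F(\blank,\blank,x_j(0))=x_{j+1}(-1)=\blank$. This has two consequences. First, \eqref{eq:ring} remains true on the cells $0,\dots,P-1$ with indices taken modulo $P$. Second, concatenate the configurations by putting $y_{j(P+1)+i-1}=x_j(i)$ for $0\le i\le P$, and $y_{-2}=\blank$. Then
\begin{equation}\label{eq:line}
y_{-1}=\init,\qquad y_0=\dots=y_{P-1}=\blank,\qquad y_{h+P}=F(y_{h-2},y_{h-1},y_h)\quad(h\ge0).
\end{equation}

We count modulo $P$ by residues, a classical device~\cite{SM73}. A state stores a hidden prime $p\in\Pi$ and a residue $r\in\Z_p$. A \emph{test} is an element $\pi\in\Pi\cup\{0\}$. The test $0$ \emph{passes} at $(p,r)$ if $r=0$, and a test $\pi\in\Pi$ passes if $(p,r)\ne(\pi,0)$. A test is \emph{correct} for an integer $i$ if it passes at $(p,i\bmod p)$ for all $p\in\Pi$. Every $i$ has a correct test, and a correct test for $i$ is $0$ if and only if $P$ divides $i$.

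We also use state duplication, as in~\cite{DMS12,DMS19}. To \emph{duplicate outside} a set $Q$, replace each state not in $Q$ by two copies with the same transitions and signals, and split all its initial and incoming probability equally between them. Each copy has probability at most $\frac12$ in every round. We leave the copies implicit.

The two POMDPs below are duplicated outside a set $Q$ and have an absorbing state $\sink\notin Q$. Let $\alpha$ be a finite-memory synchronizing strategy in such a POMDP, and let $t$ be a periodic target from Lemma~\ref{lem:target}. All letters of $t$ are in $Q\cup\{*\}$, since $X_n(t_n)\to1$ along the indices with $t_n\neq *$. In a Markov chain, successors of recurrent vertices are recurrent. So $(\star)$ gives two facts.
\begin{enumerate}
\item[(A)] If a recurrent vertex is accessible in $n$ rounds, then no path of length $j$ from it ends in a state that misses $t_{n+j}$.
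\item[(B)] The sink is not accessible. Otherwise a recurrent vertex in the sink would be accessible, contradicting~(A).
\end{enumerate}

The first reduction is a succinct form of the backward simulation used for one-letter alternating automata~\cite{JS07}, whose connection with synchronization comes from~\cite{DMS19}. The argument by the last visit to $q$ also appears in~\cite{Doy22}.

\begin{proposition}\label{prop:weak}
From $T$ and $m$ one can construct in polynomial time a POMDP with the following properties. If $T$ accepts, some pure finite-memory strategy is weakly synchronizing. If a strategy with finite memory $K$ is weakly synchronizing, then $T$ accepts and $\abs L\abs K>\theta$.
\end{proposition}

\begin{proof}
The states are the initial state $q$, the sink, and the tuples $(p,r,a,o)$ with $p\in\Pi$, $r\in\Z_p$, $a\in\Delta$ and $o\in\{-1,0,1\}$. The actions are the tests and the triples in $\Delta^3$. The transitions are as follows.
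\begin{itemize}
\item From $q$, every action leads to $(p,0,\acc,0)$, with $p$ uniform in $\Pi$.
\item From $(p,r,a,o)$, a triple $(a_{-1},a_0,a_1)$ with $F(a_{-1},a_0,a_1)=a$ leads to $(p,r+o',a_{o'},o')$, with $o'$ uniform in $\{-1,0,1\}$.
\item From $(p,r,a,o)$, a test $\pi$ that passes at $(p,r)$ leads to $q$, provided that either $\pi=0$ and $a=\init$, or $\pi\ne0$ and $a=\blank$.
\item All other transitions lead to the sink.
\end{itemize}
The signal consists of the action and the component $o$ of the new state, taken to be $0$ for $q$ and the sink. We duplicate outside $\{q\}$.

\emph{Sufficient condition.} Suppose that $T$ accepts. After leaving $q$, the player keeps in memory the sum $i\in\Z_P$ of the observed offsets. For $j=\theta,\dots,1$, it plays $(x_{j-1}(i-1),x_{j-1}(i),x_{j-1}(i+1))$. It then plays a correct test for $i$. The state always carries the current symbol $x_j(i)$, so by~\eqref{eq:ring} every play is back in $q$ after $\theta+2$ rounds. Repeating this is weakly synchronizing.

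\emph{Necessary condition.} Let $\alpha$ be weakly synchronizing with memory $K$, and let $d$ be a period of its target. Choose $n$ with $t_n=q$, so large that some recurrent vertex is accessible in $n$ rounds. By~(A), this vertex has state $q$, and all paths of length $d$ from it end in $q$. Let $h<d$ be the largest length of a path from it that ends in $q$, and let $v$ be the last vertex of such a path. Then all paths from $v$ \emph{first} return to $q$ after exactly $d-h\ge2$ rounds.

We prove the following claim by induction on $j$. Let $i\in\Z_P$, $a$, $o$ and $k$ be such that, for every $p\in\Pi$, all paths from $((p,i\bmod p,a,o),k)$ first reach $q$ after exactly $j+1$ rounds. Then $a=x_j(i)$.

Pick an action in $\Supp(\nxt(k))$. If $j=0$, it leads to $q$ for every $p$. So it is a correct test for $i$, and the condition on $a$ says that $a=x_0(i)$. If $j>0$, it leads neither to $q$ nor to the sink. So it is a triple with $F(a_{-1},a_0,a_1)=a$. For each $o'$, the signal, and hence the next memory value, does not depend on $p$. By induction $a_{o'}=x_{j-1}(i+o')$, and \eqref{eq:ring} gives $a=x_j(i)$.

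Apply the claim to the successors of $v$ under one action that $\alpha$ may play there. We get $x_{d-h-2}(0)=\acc$. So $T$ accepts and $d-h-2\ge\theta$. The $d-h-1$ inner vertices of a return path from $v$ have different distances to $q$, so they are distinct. Hence $\abs L\abs K>\theta$.
\end{proof}

The strong objective needs a different reduction. A play that stays on a strong target receives no random signals from the system, so it cannot branch as above. Instead, the target itself will spell out the computation, and different plays will check different parts of it.

\begin{proposition}\label{prop:strong}
Proposition~\ref{prop:weak} also holds with ``strongly'' in place of ``weakly''.
\end{proposition}

\begin{proof}
An action is a pair $(a,\pi)$ of a \emph{letter} $a\in\Delta\cup\{\$\}$ and a test. The states are the initial state $\start$, the sink, the \emph{main states} $[a]$ for all letters $a$, and the \emph{checking states} $(p,r,g)$ with $p\in\Pi$, $r\in\Z_p$ and $g\in\Delta^3\cup\{\idle\}$. A register $g=(u,u',e)$ holds the last two symbols read and the symbol $e$ expected at the next test $0$.

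From $\start$, every action loops with probability $\frac12$, and otherwise leads to $(p,0,\idle)$ with $p$ uniform in $\Pi$. From a main state, the action $(a,\pi)$ leads to $[a]$. From $(p,r,g)$, it leads to the sink if $\pi$ does not pass at $(p,r)$. If $\pi$ passes, there are three cases.
\begin{itemize}
\item Let $a=\$$. If $g=(u,u',e)$ with $u'\ne\acc$, go to the sink. Otherwise go to $[\$]$ or to $(p,r+1,(\blank,\init,\blank))$, with probability $\frac12$ each.
\item Let $a\in\Delta$ and $g=\idle$. Go to $(p,r+1,\idle)$.
\item Let $a\in\Delta$ and $g=(u,u',e)$. If $\pi\ne0$, go to $(p,r+1,(u',a,e))$. If $\pi=0$ and $a=e$, go to $(p,r+1,(u',a,F(u,u',a)))$. If $\pi=0$ and $a\ne e$, go to the sink.
\end{itemize}
The signal shows the action and whether the new state is $\start$. We duplicate outside the main states. The \emph{exit round} is the least $b$ with $\ell_b\ne\start$. The player observes it, and a checking state in round $n$ has $r=(n-b)\bmod p$.

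\emph{Sufficient condition.} Suppose that $T$ accepts, and choose $h\ge0$ with $y_h=\acc$. The player plays the letters of $(y_0\cdots y_h\$)^\omega$, whatever the signals. In each round $n\ge b$, it adds a correct test for $n-b$. This needs finite memory, and by~\eqref{eq:line} the sink is never reached. Each $\$$ moves half of the probability of the checking states to the main states, so the total probability of the main states tends to $1$. In each round, at most one main state has positive probability.

\emph{Necessary condition.} Let $\alpha$ be strongly synchronizing with memory $K$. Its periodic target satisfies $t_{n+1}=[a_n]$ for a periodic word $a_0a_1\cdots$.

Fix $b\in\{1,\dots,P\}$, and condition on the exit round being $b$, which has positive probability. The signals are then determined by the actions. So the sequence of actions is independent of the hidden prime and of the coins tossed at the letters $\$$. Almost every play follows $t$, and in particular enters the main states. An action sequence with finitely many letters $\$$ avoids the main states with positive probability. Hence, almost surely, the letters played include infinitely many $\$$ and eventually agree with $a_0a_1\cdots$. Fix an action sequence $\omega_b$ with these two properties, all of whose prefixes have positive conditional probability.

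For every $p$, consider the play along $\omega_b$ that picks $p$ and never moves to a main state. All its prefixes have positive probability, so by~(B) it never enters the sink. Thus the test of $\omega_b$ in each round $n\ge b$ is correct for $n-b$. In particular, it is $0$ exactly when $n\equiv b\pmod P$.

Choose two consecutive occurrences of $\$$ in $a_0a_1\cdots$, after round $P$ and after the letters of $\omega_1,\dots,\omega_P$ have all begun to agree with this word. Let $w_0\cdots w_h$ be the block between them, and put $w_{-2}=\blank$ and $w_{-1}=\init$. The first $\$$ sets the register to $(\blank,\init,\blank)$.

For each position $0\le j\le h$, some $\omega_b$ plays the test $0$ at exactly those positions of the block that are congruent to $j$ modulo $P$. As the sink is avoided, $w_j=\blank$ if $j<P$, and $w_j=F(w_{j-P-2},w_{j-P-1},w_{j-P})$ otherwise. By~\eqref{eq:line}, $w_j=y_j$ for all $j\le h$. The second $\$$ also avoids the sink, so $y_h=\acc$. Hence $T$ accepts, and $h\ge\theta(P+1)-1\ge\theta$.

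The block recurs arbitrarily late. So some path of recurrent vertices passes through $[w_0],\dots,[w_h],[\$]$ in agreement with $t$. By~(A), its vertices have different distances to $[\$]$, so they are distinct. Hence $\abs L\abs K>\theta$.
\end{proof}

Together, these results give our main theorem.

\begin{theorem}\label{thm:main}
Deciding whether player~1 has a $\{$pure, randomized$\}$ finite-memory strategy that is $\{$strongly, weakly$\}$ synchronizing in a given game is EXPSPACE-complete. It is EXPSPACE-hard already for POMDPs.

In each of the four cases, if such a strategy exists then memory $2^{2^{O(\abs L\log\abs L)}}$ suffices. There are POMDPs of size polynomial in $m$ that have such a strategy, but none with memory smaller than $2^{2^{m-1}}/\abs L$.
\end{theorem}

\begin{proof}
The upper bounds are in Theorem~\ref{thm:char}, and hardness follows from Propositions~\ref{prop:weak} and~\ref{prop:strong}. For the memory lower bound, apply these propositions to a machine of size polynomial in $m$ that runs a binary counter of $2^{m-1}$ bits through all its values and then accepts. For this machine $\theta\ge2^{2^{m-1}}$.
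\end{proof}

The lower bounds remain true if the actions are removed from the signals. The synchronizing strategies we constructed are pure, and hiding the actions only removes strategies.

\section{Synchronizing Objectives for General Strategies}

We now allow infinite memory, and consider the strong objective in POMDPs. A player can then use an action that breaks synchronization infinitely often, provided that its probability tends to $0$.

\begin{example}
Consider a blind MDP with states $1,2,3$ and $\mu_0(1)=\mu_0(2)=\frac12$. Action $a$ fixes the states $1$ and $2$. Action $b$ leads from $1$ to $1$ or $2$, and from $2$ to $2$ or $3$, with probability $\frac12$ each. Both actions lead from $3$ to $2$.

States $1$ and $3$ never have probability above $\frac12$, so strong synchronization means $X_n(2)\to1$. A pure strategy must play $b$ infinitely often to empty state $1$. Whenever it does, $X_{n+1}(3)=X_n(2)/2$. So no pure strategy is strongly synchronizing.

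Now play $b$ with probability $2/(n+2)$ in round $n$. Then $X_n(1)=\frac1{2(n+1)}$ and $X_n(3)\le\frac1{n+1}$, so $1-\norm{X_n}=O(1/n)$.
\end{example}

The cycle condition of~\cite[Theorem~3]{DMS11a} produces a pure blind strategy. The example therefore shows that this condition is not necessary. The next theorem shows that such examples must converge slowly, and by the example its condition~(i) cannot be replaced by $1-\norm{X_n}=O(1/n)$.

\begin{theorem}\label{thm:sum}
For every POMDP, the following are equivalent.
\begin{enumerate}
\item[(i)] Some strategy satisfies $\sum_n(1-\norm{X_n})<\infty$.
\item[(ii)] Some finite-memory strategy is strongly synchronizing.
\item[(iii)] Some pure finite-memory strategy satisfies $1-\norm{X_n}=O(\lambda^n)$ for some $0<\lambda<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let a finite-memory strategy be strongly synchronizing. By $(\star)$, the error $1-\norm{X_n}$ is at most the probability that a finite Markov chain is at a transient vertex in round $n$. This probability decays exponentially. So (ii) implies (i), and clearly (iii) implies (ii). By the same observation and Theorem~\ref{thm:char}, it remains to obtain from~(i) a plan with pure moves for a strong target.

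Let $\alpha$ satisfy (i), and let $t_n$ be a state that maximizes $X_n$. By the Borel--Cantelli lemma, almost every play follows $t$. Draw an action from $\alpha(h)$ independently for each $h\in Z^*$. This gives a random pure strategy whose average distribution on plays is that of $\alpha$. By Fubini's theorem, there is a pure strategy $\alpha'$ under which almost every play follows $t$.

The strategy $\alpha'$ induces a countable Markov chain on the vertices $(\ell,h)\in L\times Z^*$. Call $(\ell,h)$ with $\abs h=n$ \emph{locked} if every path from it has the state sequence $t_nt_{n+1}\cdots$. Successors of locked vertices are locked.

Let $\nu$ be the least positive transition probability of the POMDP. From an unlocked vertex, the probability of missing $t$, now or later, is at least $\nu$. This is clear if $\ell\ne t_n$. Otherwise, follow the states of $t$ up to the first vertex that has a successor missing $t$. The path to this vertex is unique and has probability $1$, because $\alpha'$ is pure and signals are determined by actions and states. Its next transition misses $t$ with probability at least $\nu$. Consequently
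\[
\Pr(\text{the vertex in round $n$ is unlocked})\le\nu^{-1}\Pr(\exists j\ge n:\ell_j\ne t_j)\longrightarrow0 .
\]
So every accessible vertex has a path to a locked vertex.

Define $\rho(h)=(\{\alpha'(h)\},c_h)$. If $(\ell,h)$ is accessible and unlocked, let $c_h(\ell)$ be the first transition of a shortest path to a locked vertex. Otherwise let $c_h(\ell)=\top$. A sequence of steps from $\Supp(\mu_0)$ visits only accessible vertices. Edges from the unlocked ones decrease the distance to the locked vertices. Edges from the locked ones are unmarked and lead to locked vertices. Hence no faulty word arises, and $\rho$ is a plan for $t$.
\end{proof}

\begin{corollary}
Deciding whether a POMDP has a strategy, with no restriction on memory or randomization, such that $\sum_n(1-\norm{X_n})<\infty$ is EXPSPACE-complete.
\end{corollary}

Without the condition on the errors, decidability is lost. The \emph{value} of a probabilistic automaton is the supremum of its acceptance probabilities over finite words. It is undecidable whether a given automaton has value $1$~\cite{GO10}. The erratum~\cite{DMS12} reduces this problem to the weak objective, using a reset letter and duplication. We use the same two devices. The new point is to spread the resets over time, so that only a vanishing part of the probability is being reset in any round.

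\begin{theorem}\label{thm:undec}
The existence of a strongly synchronizing strategy is undecidable
\begin{enumerate}
\item[(a)] for randomized strategies in blind MDPs, and
\item[(b)] for pure strategies in POMDPs with two signals.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal B$ be a probabilistic automaton with initial state $q_0$. Add two states $\yes,\no$ and three actions $\#,\$,\wait$. The action $\#$ sends every state to $q_0$. The action $\$$ sends the accepting states of $\mathcal B$ to $\yes$ and its other states to $\no$. The action $\wait$ fixes every state, and all actions except $\#$ fix $\yes$ and $\no$. Start in $q_0$, and duplicate outside $\{\yes\}$.

For (a), the signal is constant. For (b), we make the copies partly visible: the signal is $1$ if the new state is the second copy of a state of $\mathcal B$, and $0$ otherwise. We show that a strongly synchronizing strategy of the stated kind exists if and only if $\mathcal B$ has value~$1$.

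\emph{Necessary condition.} The actions alone determine whether the current state belongs to $\mathcal B$. In~(b), the signals are fresh fair bits while it does, and $0$ otherwise. So in both cases the actions are independent of the random choices made by $\mathcal B$. Given the first $n$ actions, the probability of $\yes$ is either $0$ or the acceptance probability of a word. This word consists of the letters of $\mathcal B$ played between the last $\#$ (or the start) and the next $\$$. Hence $\norm{X_n}$ is at most the larger of $\frac12$ and the value of $\mathcal B$.

\emph{Sufficient condition.} Let $w_1,w_2,\dots$ be words with acceptance probabilities $p_k\to1$. By starting with the empty word and repeating words, we may assume that $\abs{w_k}\le k$. Both strategies proceed in phases $k=1,2,\dots$.

In (a), phase $k$ first plays $\#$ with probability $1/k$ and $\wait$ otherwise, and then plays $w_k\$$. After each phase, the state is $\yes$ or $\no$. The probability $u_k$ of $\yes$ after phase $k$ satisfies $u_k=(1-\frac1k)u_{k-1}+\frac1kp_k$. So $u_k=(p_1+\dots+p_k)/k\to1$. Throughout phase $k$, the probability of $\yes$ is at least $(1-\frac1k)u_{k-1}$, which also tends to $1$.

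In (b), phase $k$ has an \emph{active part} $\#\,\wait^k\,w_k\,\$$. The $k$ signals received during $\wait^k$ encode a uniform number $N_k\in\{0,\dots,2^k-1\}$. The phase ends with a \emph{passive part} $\wait^{N_k}$. The numbers $N_k$ are independent of each other and of the runs of $\mathcal B$.

The active part of phase $k\ge2$ lasts at most $2k+2$ rounds. Its starting time is $N_{k-1}$ plus a quantity independent of $N_{k-1}$. So it contains a given round $n$ with probability at most $(2k+2)2^{1-k}$, a bound that is summable in $k$. For fixed $k$, this probability is $0$ for large $n$, because phase $k$ ends by a fixed time. By dominated convergence, the probability that round $n$ is active tends to $0$.

Given that round $n$ lies in the passive part of phase $k$, the state is $\yes$ with probability $p_k$. The least possible such $k$ tends to infinity with $n$. Hence $X_n(\yes)\to1$.
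\end{proof}

We have determined the complexity of finite-memory synchronization under partial observation, and shown that strong synchronization in POMDPs is decidable with summable errors and undecidable in general. Our upper bound assumes that the adversary sees the whole history, and Theorem~\ref{thm:sum} covers only the strong objective without an adversary. We leave open the case of a partially informed adversary, and whether a condition on the rate of convergence gives decidability for general strategies in games.

\end{document}
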